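# A Short Proof of Exactness for the Shortest Hamming Distance Algorithm in the Transmission Disequilibrium Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Significant markers in a family-based association study can be selected with differential privacy by scoring each marker according to how many families must change to reverse the outcome of its test. For the transmission disequilibrium test on $n$ trio families, Yamamoto and Shibuya gave a greedy algorithm for this shortest Hamming distance (SHD) score. We give a short proof of their theorem that the algorithm is exact. The proof rests on one observation: the six types of family form a single chain along which one-sided significance is monotone. It covers every threshold $0<c^*\le 2n$, the whole range in which the score is finite. In this range every returned value is exact, and a value is always returned if $c^*>2$. For $c^*\le 2$ the algorithm can fail to stop, and one extra stopping condition repairs it. We also give a short proof of their sensitivity bound for the approximate score.

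*Keywords*: Differential Privacy; TDT; Shortest Hamming Distance; Greedy Algorithm.

## 1. Introduction

Genome wide association studies test many single nucleotide polymorphisms (SNPs) for a link with a disease. When the participants are trios, each consisting of two parents and an affected child, a standard tool is the transmission disequilibrium test (TDT) [6]. Publishing the results can reveal information about the participants, and differential privacy [1] limits this leakage.

Johnson and Shmatikov [2] proposed selecting SNPs with the exponential mechanism [3], using the distance to a change of significance as the score. Yu and Ji [9] and Simmons and Berger [4] studied how to compute this SHD score for the allelic test. For the TDT, Wang et al. [7] computed it by a shortest path search in a graph with $\mathcal O(n^5)$ nodes. Yamamoto and Shibuya [8] replaced the search with a greedy algorithm taking $\mathcal O(n)$ time per SNP, and their main theorem states that it is exact. As they describe it, their proof examines in each case which changes to the six family counts move the statistic the most.

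In this note, we prove their theorem without comparing the values of the statistic after competing moves. Written in suitable coordinates, the statistic is monotone in two sums over the families, and *the same ordering of the families sorts both sums*. Hence $k$ greedy steps optimize both sums at once, over all ways of changing $k$ families. The argument also shows that termination on all inputs requires $c^*>2$, a condition not stated in [8]. It holds at the usual significance levels, since the 5% threshold is already about $3.84$.

Both algorithms below, including their priority orders, are due to [8], as are the exactness and sensitivity claims. The closest earlier argument that we know is that of Simmons, Sahinalp, and Berger [5, Theorem 2], who bound the change in one linear statistic by the sum of the $k$ largest individual changes. We use that device. Our contribution is the choice of coordinates that makes it apply to the nonlinear TDT statistic. We did not have access to the supplement of [8], which contains the detailed original proofs, so our comparison relies on the account in its main text. No result of these papers is assumed in our proofs.

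Section 2 fixes the notation, and Section 3 contains the proofs. Section 4 gives two examples and the repair for small thresholds. Section 5 concludes.

## 2. Preliminaries

### 2.1. *TDT*

Fix one SNP with two alleles. Let $b$ and $c$ be the numbers of heterozygous parents who transmit the first and the second allele, respectively, and put $\delta=b-c$. Each family has one of the six types in Table 1. We keep the type numbers of [8] but rearrange the columns.

**Table 1.** The family types. From left to right, $\delta$ never decreases and $c$ never increases.

| Type | 5 | 2 | 3 | 6 | 1 | 4 |
|---|---|---|---|---|---|---|
| $(b,c)$ | $(0,2)$ | $(0,1)$ | $(1,1)$ | $(0,0)$ | $(1,0)$ | $(2,0)$ |
| $\delta$ | $-2$ | $-1$ | $0$ | $0$ | $1$ | $2$ |
| $c$ | $2$ | $1$ | $1$ | $0$ | $0$ | $0$ |

A *dataset* $D$ is a list of $n\ge1$ families, and its values of $b$, $c$, and $\delta$ are the sums over these families. Its TDT statistic is
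$$T=\frac{\delta^2}{b+c},$$
with $T=0$ when $b=c=0$. Since $|\delta|\le b+c$, we have $T\le|\delta|\le 2n$.

Given a threshold $c^*>0$, a dataset is *significant* if $T\ge c^*$. We call it *positive* if it is significant with $\delta>0$, and *negative* if it is significant with $\delta<0$. Every significant dataset is one or the other, and exchanging the two alleles exchanges the two kinds.

### 2.2. *Differential Privacy*

The *distance* between two datasets is the number of families in which they differ, and *neighbors* are datasets at distance 1. The *sensitivity* of a score is the largest difference between its values on neighbors. If a score $q$ has sensitivity at most 1, then selecting a SNP with probability proportional to $\exp(\epsilon q/2)$ is $\epsilon$-differentially private [3].

**Definition 1.** (*The SHD score*) Let $0<c^*\le 2n$, and let $r$ be the distance from $D$ to a nearest dataset of the opposite significance status. The SHD score of $D$ is $r-1$ if $D$ is significant, and $-r$ otherwise.

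This is the closed form of the shortest path recursion in [8, Definition 3]. Both statuses occur, because $n$ families of type $(0,0)$ give $T=0$ and $n$ families of type $(2,0)$ give $T=2n$. If $c^*>2n$, no dataset is significant and there is no finite score to compute.

## 3. Methods

We first treat the exact algorithm and then, independently, the approximation algorithm.

### 3.1. *Exact Algorithm*

**Algorithm 1** ([8, Algorithm 1]). There are four loops. In one step, a loop takes a family of the first available type in its priority list and changes it to the new type.

| Loop | Priority list | New type | Stops when |
|---|---|---|---|
| $A^+$ | 5, 2, 3, 6, 1 | 4 | $T\ge c^*$ |
| $A^-$ | 4, 1, 3, 6, 2 | 5 | $T\ge c^*$ |
| $B^+$ | 4, 1, 6, 3, 2 | 5 | $T<c^*$ |
| $B^-$ | 5, 2, 6, 3, 1 | 4 | $T<c^*$ |

- If $D$ is not significant, run each of $A^+$ and $A^-$ from $D$, and return minus the smaller number of steps.
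- If $D$ is positive, run $B^+$; if it is negative, run $B^-$. Return the number of steps minus 1.

If a loop never meets its stopping condition, no value is returned.

**Theorem 1.** *Let $0<c^*\le 2n$. Any value returned by Algorithm 1 is the exact SHD score. If $c^*>2$, the algorithm returns a value on every input, after at most $n$ steps per loop.*

**Proof.** For $\delta>0$ we have $T=\delta/(1+2c/\delta)$, which increases with $\delta$ and decreases with $c$. Therefore,

$$\text{a positive dataset stays positive if } \delta \text{ does not decrease and } c \text{ does not increase.}\tag{1}$$

Sort the families of $D$ as in Table 1. For $0\le k\le n$, form $U_k$ by changing the $k$ leftmost families to $(2,0)$, and form $L_k$ by changing the $k$ rightmost families to $(0,2)$. Loop $A^+$ visits $U_1,U_2,\dots$, and loop $B^+$ visits $L_1,L_2,\dots$.

Let $D'$ be within distance $k$ of $D$, and let $w$ be either $\delta$ or $-c$. Changing a family $x$ raises $w$ by at most $w(2,0)-w(x)$. By Table 1, these bounds are nonnegative and are largest for the $k$ leftmost families, where $U_k$ attains them. Thus $w(D')\le w(U_k)$, and in the same way $w(L_k)\le w(D')$. As this holds for both choices of $w$, (1) gives

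$$L_k\text{ is positive}\ \Longrightarrow\ D'\text{ is positive}\ \Longrightarrow\ U_k\text{ is positive}.\tag{2}$$

Now let $D'$ be a nearest dataset of the opposite status, at distance $r\le n$. A step changes one family, so no loop that is run can stop in fewer than $r$ steps. Exchanging the alleles exchanges $A^+$ with $A^-$ and $B^+$ with $B^-$. We may therefore assume that whichever of $D$ and $D'$ is significant is positive.

*Case $T(D)<c^*$.* Here $D'$ is positive, so $U_r$ is positive by (2), and $A^+$ stops after exactly $r$ steps. Loop $A^-$ stops within $n$ steps, because $n$ families of type $(0,2)$ give $T=2n$. The output is $-r$.

*Case $T(D)\ge c^*$.* Here $L_0=D$ is positive and $D'$ is not, so $L_r$ is not positive by (2). Let $k\le r$ be the first index for which $L_k$ is not positive. If $L_k$ is not significant, then $B^+$ stops at step $k$. Hence $k=r$, and the output is $r-1$.

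Otherwise $L_k$ is negative. Since $T\le|\delta|$, step $k$ has moved $\delta$ from at least $c^*$ to at most $-c^*$. A step moves $\delta$ by at most 4, so this requires $c^*\le2$. No later step increases $\delta$ or $b$, so the dataset stays negative, by (1) with the alleles exchanged. In this event no value is returned. $\square$

### 3.2. *Approximation Algorithm*

Put $s=b+c$, and define
$$
g(s)=\begin{cases}2c^*-s,& s<c^*,\\ \sqrt{c^*s},& s\ge c^*,\end{cases}
\qquad\qquad f=\frac{|\delta|-g(s)}{4}.
$$
In this notation, the three branches of the approximation algorithm read as follows.

**Algorithm 2** ([8, Algorithm 3]). Return $\lfloor f\rfloor$ if $T<c^*$, and $\lceil f\rceil-1$ if $T\ge c^*$.

**Theorem 2.** *For every $c^*>0$, the score returned by Algorithm 2 has sensitivity at most 1, and exactly 1 if $n\ge2$.*

**Proof.** The function $g$ is continuous, and its slope has absolute value at most 1 on each piece. The changes between two neighbors therefore satisfy
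$$
4|\Delta f|\le|\Delta b-\Delta c|+|\Delta b+\Delta c|=2\max\{|\Delta b|,|\Delta c|\}\le4 .
$$

Next, $T\ge c^*$ is equivalent to $f\ge0$. For $s\ge c^*$ this follows by squaring. For $s<c^*$ both conditions fail, since $T\le|\delta|\le s<c^*<g(s)$. The score thus takes the values $\dots,-3,-2,-1,0,1,\dots$ when $f$ lies in the respective intervals
$$\dots,\ [-3,-2),\ [-2,-1),\ [-1,0],\ (0,1],\ (1,2],\ \dots$$
Each interval has length 1 and contains at least one of its endpoints, so two points on opposite sides of it are more than 1 apart. Since $|\Delta f|\le1$, the scores of neighbors differ by at most 1.

For equality, it suffices that the integer-valued score is not constant. Compare $n$ families of type $(0,0)$ with $n$ families of type $(2,0)$. Their values of $f$ have strictly opposite signs if $c^*<2n$, and differ by $n\ge2$ otherwise. Either way, their scores differ. $\square$

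## 4. Examples

### 4.1. *The Order of the Types*

Types $(1,1)$ and $(0,0)$ have the same $\delta$, so their order in Table 1 is decided by $c$. This order matters. Take $c^*=3.84$ and the three families $(1,1)$, $(0,0)$, $(2,0)$, for which $T=1$. Changing $(1,1)$ to $(2,0)$ gives $T=4$, so the score is $-1$. Changing $(0,0)$ to $(2,0)$ instead gives only $T=8/3$.

### 4.2. *Small Thresholds*

The condition $c^*>2$ for termination is sharp. Let $0<c^*\le2$, and take one family of type $(2,0)$ and $n-1$ of type $(0,0)$. This dataset has $T=2$ and a neighbor with $T=0$, so its score is 0. However, $B^+$ visits $(b,c)=(0,2),(0,4),\dots$, all of which are significant, and no value is returned.

**Corollary 1.** *Modify $B^+$ and $B^-$ so that they also stop when $\delta$ changes sign. Then Algorithm 1 returns the exact SHD score on every input, for every $0<c^*\le2n$.*

**Proof.** Only the last paragraph of the proof of Theorem 1 is affected. There the loop now stops at step $k\le r$, with $\delta(L_{k-1})>0>\delta(L_k)$. A single family can have any integer value of $\delta$ from $-2$ to $2$, so another choice of new type at step $k$ makes the total $\delta$ zero. This gives a non-significant dataset within distance $k$ of $D$. Hence $k=r$. $\square$

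## 5. Conclusion

We derived the exactness of the Yamamoto–Shibuya algorithm from the fact that one ordering of the family types sorts both $b-c$ and $-c$. The published algorithm returns the exact score on all inputs for $2<c^*\le2n$, and one additional stopping condition extends this to $0<c^*\le2n$. The sensitivity bound for the approximate score holds because that score rounds a quantity that changes by at most 1 between neighbors.

Our proofs concern two alleles and one affected child per family, as in [8]. It would be interesting to know which other family-based tests admit a similar ordering.
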